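\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bzero}{\bm{0}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of the centroid formula for the complex alpha-beta divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A centroid is the vector that represents a data set with the least mean distortion. Cruces extended the alpha-beta divergences to complex vectors and found their centroids in closed form. This work proves his formula, for all real hyperparameters, from the Cauchy-Schwarz inequality and the sign of one derivative. The argument needs no Lagrange multipliers, complex gradients or Young's inequalities, and it does not use the non-negativity of the divergence. It also identifies the whole set of minimizers, which settles the degenerate cases where the closed form does not define a vector.
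\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{lustering} and quantization algorithms repeatedly replace a group of samples by its centroid, so a divergence is most useful when that centroid is explicit. Bregman divergences lead to arithmetic or quasi-arithmetic means, depending on the side that is optimized \cite{Banerjee,NielsenNock}, and alpha divergences lead to power means \cite{Amari}. Power means are also the centroids \cite{Sarmiento} of the alpha-beta (AB) divergences for non-negative data \cite{AB}.

Cruces \cite{Cruces} carried the AB family over to complex vectors by adding an angular term. His main result \cite[Theorem~1]{Cruces} gives the centroid as the product of a power mean, a correction for the misalignment of the samples, and a mean direction. The only earlier proof that we know is the one in that paper. It finds two critical directions from the complex gradient of a Lagrangian, and chooses between them with the Cauchy-Schwarz inequality. For the length, it separates boundary and interior solutions. In the interior, it relies on an identity, stated without derivation, that writes the distortion as a constant plus an AB divergence from the optimal length. Optimality then comes from the non-negativity of that divergence, which rests on three Young's inequalities \cite{AB}.

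We keep two elements of \cite{Cruces}: the separation of direction and length, and the Cauchy-Schwarz inequality. The rest is replaced by the observation that the radial derivative of the distortion is a positive multiple of a shifted generalized logarithm. Its sign gives the optimal length, its uniqueness and the boundary solution together.

The tools behind this observation are known. The integral form of the divergence that we use is, for $\alpha=1$, the quasi-likelihood integral of Wedderburn \cite{Wedderburn}, which Y{\i}lmaz \cite{Yilmaz} applied to beta divergences. For other values of $\alpha$ it is an instance of the rho-tau divergences \cite{NaudtsZhang}, whose centroids are discussed in \cite{Brekelmans}. Locating the minimum of an expected loss through its averaged derivative is also standard in point forecasting \cite{Gneiting}. Our contribution is the resulting proof for complex vectors, with its description of the degenerate cases.

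\section{Notation}

Vectors are written in bold. For $\bp\in\mathbf{C}^m$, the symbols $\|\bp\|$ and $\bp^H$ stand for the Euclidean norm and the conjugate transpose, and $\hat{\bp}=\bp/\|\bp\|$ when $\bp\neq\bzero$.

For a fixed $\alpha\in\mathbf{R}$, we abbreviate the generalized logarithm \cite{Naudts} of $t>0$ as
\begin{equation}\label{log}
L(t)=\int_1^t v^{\alpha-1}\,dv=
\begin{cases}
(t^\alpha-1)/\alpha & \alpha\neq0\\
\log t & \alpha=0 .
\end{cases}
\end{equation}
The corresponding exponential of $y\in\mathbf{R}$ is
\begin{equation}\label{exp}
\exp_{1-\alpha}(y)=
\begin{cases}
\left(\max\{0,1+\alpha y\}\right)^{1/\alpha} & \alpha\neq0\\
e^y & \alpha=0 ,
\end{cases}
\end{equation}
with $0^{1/\alpha}=+\infty$ for $\alpha<0$. For all $t>0$ and $y\in\mathbf{R}$,
\begin{equation}\label{sign}
\sign\left(L(t)-y\right)=\sign\left(t-\exp_{1-\alpha}(y)\right).
\end{equation}
Indeed, if $1+\alpha y>0$, the strictly increasing function $L$ takes the value $y$ at $\exp_{1-\alpha}(y)$. Otherwise, both sides equal $\sign\alpha$, because $L(t)-y=(t^\alpha-(1+\alpha y))/\alpha$.

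\section{Centroids of the alpha-beta divergence}

We begin by writing the scalar divergence in a form that is valid on the whole $(\alpha,\beta)$-plane. We then recall its extension to complex vectors, state the centroid theorem, and discuss its consequences.

\subsection{The divergence for positive scalars}

For $s,r>0$ and $\alpha\beta(\alpha+\beta)\neq0$, the AB divergence of \cite{AB} is
\begin{equation}\label{AB}
D_{AB}^{(\alpha,\beta)}(s,r)=
\frac{\alpha s^{\alpha+\beta}+\beta r^{\alpha+\beta}-(\alpha+\beta)s^\alpha r^\beta}{\alpha\beta(\alpha+\beta)} .
\end{equation}
For the remaining hyperparameters, it is defined by continuity in $(\alpha,\beta)$.

\begin{proposition}
For all $(\alpha,\beta)\in\mathbf{R}^2$ and $s,r>0$,
\begin{equation}\label{integral}
D_{AB}^{(\alpha,\beta)}(s,r)=\int_s^r t^{\beta-1}\left(L(t)-L(s)\right)dt .
\end{equation}
\end{proposition}

To see this, note that (\ref{AB}) vanishes at $r=s$ and that its derivative in $r$ is $r^{\beta-1}(r^\alpha-s^\alpha)/\alpha$. This gives (\ref{integral}) when $\alpha\beta(\alpha+\beta)\neq0$. By (\ref{log}), the integrand is jointly continuous in $(t,\alpha,\beta)$, so the identity extends to the whole plane.

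\subsection{The divergence for complex vectors}

\begin{definition}[Cruces \cite{Cruces}]
The alpha-beta divergence between non-zero vectors $\bp,\bq\in\mathbf{C}^m$ is
\begin{align}
D^{(\alpha,\beta)}(\bp,\bq)={}&D_{AB}^{(\alpha,\beta)}(\|\bp\|,\|\bq\|)\nonumber\\
&+\|\bp\|^\alpha\|\bq\|^\beta\left(1-\real\{\hat{\bq}^H\hat{\bp}\}\right).
\label{def}
\end{align}
\end{definition}

The symmetry of (\ref{AB}) and (\ref{def}) gives the duality
\begin{equation}\label{dual}
D^{(\alpha,\beta)}(\bp,\bq)=D^{(\beta,\alpha)}(\bq,\bp).
\end{equation}

The zero vector has no direction, so we set $D^{(\alpha,\beta)}(\bzero,\bzero)=0$ and read (\ref{def}) as a limit when one argument vanishes. For $\bp\neq\bzero$, this limit is
\begin{equation}\label{origin}
D^{(\alpha,\beta)}(\bp,\bzero)=
\begin{cases}
\dfrac{\|\bp\|^{\alpha+\beta}}{\beta(\alpha+\beta)} & \beta>0,\ \alpha+\beta>0\\[6pt]
+\infty & \text{otherwise.}
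\end{cases}
\end{equation}
This is the value of (\ref{integral}) at $s=\|\bp\|$, $r=0$. The angular term does not alter it, since that term is non-negative and tends to zero when $\beta>0$. The value of $D^{(\alpha,\beta)}(\bzero,\bq)$ follows from (\ref{dual}).

\subsection{The expected distortion and its centroids}

Let $\bx$ take the values $\bx_1,\ldots,\bx_N\in\mathbf{C}^m$ with positive probabilities $\nu_1,\ldots,\nu_N$. A right-sided centroid is a minimizer over $\bc\in\mathbf{C}^m$ of
\begin{equation}\label{distortion}
\mathcal{D}(\bc)=E[D^{(\alpha,\beta)}(\bx,\bc)]=\sum_{n=1}^N\nu_n D^{(\alpha,\beta)}(\bx_n,\bc).
\end{equation}
Write $\bx^{(\alpha)}=\|\bx\|^{\alpha-1}\bx$. The solution depends on three statistics:
\begin{align}
\bmu&=E[\bx^{(\alpha)}],\\
M=M_\alpha(\|\bx\|)&=
\begin{cases}
\left(E[\|\bx\|^\alpha]\right)^{1/\alpha} & \alpha\neq0\\
\exp\left(E[\log\|\bx\|]\right) & \alpha=0,
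\end{cases}\\
\xi=\xi_\alpha(\bx)&=1-\frac{\|\bmu\|}{E[\|\bx^{(\alpha)}\|]} .
\end{align}
The triangle inequality places $\xi$ in $[0,1]$. For every $\alpha$, including zero, the definitions give
\begin{equation}\label{moments}
E[L(\|\bx\|)]=L(M),\qquad E[\|\bx\|^\alpha]=M^\alpha\xi+\|\bmu\| .
\end{equation}

We assume that the samples are not all zero, so that $\xi$ is defined. Zero samples are allowed when $\alpha>0$ and $\alpha+\beta>0$. In that range $\bzero^{(\alpha)}=\bzero$, and (\ref{integral}) holds at $s=0$ with $L(0)=-1/\alpha$. Outside it, a zero sample makes the problem meaningless: $\bzero^{(\alpha)}$ is undefined for $\alpha\leq0$, while for $\alpha+\beta\leq0$ the distortion is identically infinite by (\ref{dual}) and (\ref{origin}).

\begin{theorem}\label{main}
Let $(\alpha,\beta)\in\mathbf{R}^2$ and $r_\star=M\exp_{1-\alpha}(-\beta\xi)$. A vector $\bc\in\mathbf{C}^m$ minimizes $\mathcal{D}$ if and only if
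\begin{equation}\label{conditions}
\|\bc\|=r_\star\quad\text{and}\quad\real\{\bc^H\bmu\}=\|\bc\|\|\bmu\| .
\end{equation}
In particular, whenever the expression
\begin{equation}\label{centroid}
\bc_\star^{(\alpha,\beta)}=M_\alpha(\|\bx\|)\,\exp_{1-\alpha}\left(-\beta\,\xi_\alpha(\bx)\right)
\frac{E[\bx^{(\alpha)}]}{\|E[\bx^{(\alpha)}]\|}
\end{equation}
defines a vector (that is, $\bmu\neq\bzero$ and $r_\star<\infty$), it is the unique right-sided centroid. With $\alpha$ and $\beta$ exchanged in the assumptions and conclusions, the same holds for the minimization of $E[D^{(\alpha,\beta)}(\bc,\bx)]$, so the left-sided centroid is $\bc_\star^{(\beta,\alpha)}$.
\end{theorem}

Formula (\ref{centroid}), its uniqueness and its left-sided version make up Theorem~1 of \cite{Cruces}. The Appendix contains the proof.

The conditions (\ref{conditions}) also cover the two situations, not treated in \cite{Cruces}, where (\ref{centroid}) is undefined. First, $r_\star=\infty$ exactly when $\alpha<0$ and $\alpha\beta\xi\geq1$, and then no centroid exists. For example, take $\alpha=\beta=-2$ and the equiprobable scalars $1$ and $\mathrm{i}$, for which $\xi=1-1/\sqrt2>1/4$. The least distortion on the circle $|c|=r$ is
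\begin{equation}
\tfrac18+\left(\xi-\tfrac14\right)r^{-2}+\tfrac18r^{-4},
\end{equation}
which never attains its infimum $1/8$. Second, if $\bmu=\bzero$ and $r_\star<\infty$, the centroids are all the vectors of length $r_\star$. For the equiprobable scalars $\pm1$ and $(\alpha,\beta)=(1,0)$, they fill the unit circle. Hence, neither proviso after (\ref{centroid}) can be dropped.

The identity on which the proof in \cite{Cruces} relies now becomes a by-product. When $0<r_\star<\infty$, the derivative (\ref{derivative}) in the Appendix equals $r^{\beta-1}(L(r)-L(r_\star))$. Integrating it with (\ref{integral}) and substituting in (\ref{split}) gives, for $\bc\neq\bzero$,
\begin{align}
\mathcal{D}(\bc)-\min\mathcal{D}={}&D_{AB}^{(\alpha,\beta)}(r_\star,\|\bc\|)\nonumber\\
&+\|\bc\|^\beta\left(\|\bmu\|-\real\{\hat{\bc}^H\bmu\}\right).
\end{align}

\subsection{Centroids of the separable divergence}

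The separable divergence of \cite{Cruces} is the sum of $D^{(\alpha,\beta)}(p_i,q_i)$ over the coordinates $i=1,\ldots,m$. Each term of its expectation involves one coordinate of $\bc$, so its centroids follow from Theorem~\ref{main} with $m=1$, applied to each coordinate under the same assumptions. For a positive random variable $x$, we have $\xi_\alpha(x)=0$, and (\ref{centroid}) returns the power mean $M_\alpha(x)$ for every $\beta$, as in \cite{Sarmiento}.

\onecolumn
\appendix[Proof of the centroid theorem]

Let $r=\|\bc\|>0$. The angular term of $D^{(\alpha,\beta)}(\bx,\bc)$ is $r^\beta(\|\bx\|^\alpha-\real\{\hat{\bc}^H\bx^{(\alpha)}\})$. Taking expectations and using (\ref{moments}),
\begin{equation}\label{split}
\mathcal{D}(\bc)=f(r)+r^\beta\left(\|\bmu\|-\real\{\hat{\bc}^H\bmu\}\right),
\qquad\text{where}\qquad
f(r)=E[D_{AB}^{(\alpha,\beta)}(\|\bx\|,r)]+M^\alpha\xi\,r^\beta .
\end{equation}
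By the Cauchy-Schwarz inequality, $\mathcal{D}(\bc)\geq f(\|\bc\|)$. Equality holds exactly when $\real\{\bc^H\bmu\}=\|\bc\|\|\bmu\|$, that is, on the ray through $\bmu$ (or everywhere, if $\bmu=\bzero$). Since $\mathcal{D}(\bzero)$ is the limit of $\mathcal{D}$ along any ray, equality also holds at $\bc=\bzero$ once we set $f(0)=\lim_{r\downarrow0}f(r)$. It remains to minimize $f$ on $[0,\infty)$.

By (\ref{integral}) and (\ref{moments}), and because $L(r)-L(M)=M^\alpha L(r/M)$, we have for $r>0$
\begin{equation}\label{derivative}
f'(r)=r^{\beta-1}\left(L(r)-L(M)+\beta M^\alpha\xi\right)
=M^\alpha r^{\beta-1}\left(L(r/M)+\beta\xi\right).
\end{equation}
By (\ref{sign}) with $t=r/M$ and $y=-\beta\xi$, this derivative has the sign of $r-r_\star$. Thus $r_\star$ is the only minimizer of $f$ when $0\leq r_\star<\infty$, and $f$ has no minimizer when $r_\star=\infty$. This proves (\ref{conditions}).

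If $\bmu\neq\bzero$ and $r_\star<\infty$, the only vector of length $r_\star$ on the ray through $\bmu$ is $r_\star\hat{\bmu}$, which is (\ref{centroid}). Finally, (\ref{dual}) turns the left-sided problem for $(\alpha,\beta)$ into the right-sided problem for $(\beta,\alpha)$. \hfill$\blacksquare$

\end{document}
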